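# Designing Is Harder than Playing: Sharp Budget Thresholds in Security Games with Schedules

Claude

*Autonomous unpublished manuscript*

## Abstract

In the payoff design problem of Shi et al. [2018], the defender in a Stackelberg security game changes the attacker's payoffs within a weighted $L^p$ budget and then allocates her resources. We allow arbitrary scheduling constraints and determine the factor by which a polynomial time algorithm must overspend in order to match the best design. Weights may vary freely across targets, but the two weights of each target must lie within a fixed factor $\kappa$.

When the defender's pure strategies are listed, we show that (i) factor $1+\eta$ is achievable for every fixed $p>1$ and $\eta>0$; (ii) for $p=1$ the threshold is exactly $1+\kappa$ under the Exponential Time Hypothesis (ETH), although quasi-polynomial time gives $1+\eta$; (iii) for $p<1$ no constant is achievable under ETH. When the strategies are accessed through a best-response oracle, we determine the threshold unconditionally for every $p\ge1$. It exceeds 1 whenever $p$ is finite.

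## 1 Introduction

Deployed security games usually have scheduling constraints: an air marshal protects a sequence of flights, and a ranger protects the cells along a route. With fixed payoffs, the effect of these constraints is understood. Xu [2016] showed that a class of security games is solvable in polynomial time exactly when the defender's best-response problem is.

Shi et al. [2018] observed that the defender can often choose the game as well, for instance by setting fines or changing the value of an asset. They studied this problem for identical resources without schedules. For $L^0$ and $L^\infty$ budgets they gave polynomial time algorithms. For weighted $L^1$ budgets they gave a mixed integer program, and an approximation scheme for small budgets with uniform weights.

This leaves a basic question. If the defender can solve a game efficiently, can she also design it? We measure the difficulty by the *budget threshold*, the infimum of the factors by which a polynomial time algorithm can overspend and still match the best design.

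**Theorem 1.** *Fix $p$ (rational or $\infty$) and a rational $\kappa\ge1$. Consider games in which the reward weight and the penalty weight of each target are within a factor $\kappa$. The budget threshold is as follows.*

| Budget | Listed schedules | Best-response oracle |
|---|---|---|
| $0\le p<1$ | $\infty$, under ETH | $\infty$, under ETH |
| $p=1$ | $1+\kappa$, under ETH | $1+\kappa$ |
| $1<p<\infty$ | $1$ | $\alpha_{p,\kappa}$ |
| $p=\infty$ | $1$ | $1$ |

*The constant $\alpha_{p,\kappa}$ is defined by a one-target problem in Section 4.2 and satisfies $1<\alpha_{p,\kappa}\le(1+\kappa^p)^{1/p}$.*

**$L^1$-norm case:** Suppose rewards and penalties are equally expensive. Then any game that can be solved can be designed with $2+\eta$ times the budget. Under ETH, no constant below 2 is possible, even for one resource with an explicit list of schedules. For listed schedules we also give a quasi-polynomial approximation scheme whose exponent is nearly optimal under ETH.

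**$L^p$-norm case with $p>1$:** For listed schedules, the barrier disappears as soon as $p$ exceeds 1. The problem remains non-convex and NP-hard for finite $p$, but it has a polynomial time approximation scheme (PTAS). The scheme follows from a general theorem on bilinear constraints. Such a scheme is impossible with only a best-response oracle.

These are worst-case results. The hard instances have weights that differ polynomially across targets and payoff differences that are inverse polynomial. Particular families of schedules may have smaller thresholds, and the exponent of the PTAS is large.

## 2 Preliminaries and Related Work

There are $n$ targets and a nonempty family $\mathcal S\subseteq\{0,1\}^n$ of defender pure strategies, called *schedules*. Protection may be withheld, so the feasible coverage vectors form the polytope
$$\mathcal C=\{c:\ 0\le c\le x\text{ for some }x\in\operatorname{conv}\mathcal S\}.$$
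The family is either *listed* in the input or given by an *oracle* that maximizes any nonnegative linear function over $\mathcal S$. The input is rational and has length $L$.

The attacker has rewards $R_j\ge0$ and penalties $P_j\le0$. The defender replaces them by $\bar R_j\ge0\ge\bar P_j$. An attack on $j$ gives the attacker and the defender
$$U^a_j=(1-c_j)\bar R_j+c_j\bar P_j,\qquad U^d_j=c_jR^d_j+(1-c_j)P^d_j,$$
where $R_j^d>P_j^d$. Note that $U_j^a$ is nonincreasing in $c_j$.

Write $\epsilon_j=|\bar R_j-R_j|$ and $\delta_j=|\bar P_j-P_j|$, and let $\circ$ denote the entrywise product. The *cost* of the change is $\|(\mu\circ\epsilon,\theta\circ\delta)\|_p$, where the positive weights satisfy $1/\kappa\le\theta_j/\mu_j\le\kappa$. For $p=0$, the cost is the total weight of the changed payoffs. This differs from the $L^0$ model of Shi et al., which is unweighted and changes only penalties.

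A *design* consists of new payoffs and a coverage vector, together with a distribution over schedules that implements it. The design *attains* $V$ if some attacker best response $t$ has $U_t^d\ge V$, as in strong Stackelberg equilibrium.

An *$A$-algorithm* receives a game, a value $V$ and a budget $B>0$. Whenever some design of cost at most $B$ attains $V$, it returns a design of cost at most $AB$ that attains $V$. Binary search on $V$ then approaches the optimal utility for budget $B$ to any precision. The budget threshold is the infimum of $A$ over polynomial time $A$-algorithms.

Besides Shi et al., the closest work is on audit games. Blocki et al. [2015] optimize target-specific punishments by second-order cone programming. We use their observation that the punishment constraint is convex. Once rewards can also change, the deterrence constraint is no longer convex. Clanin and Bhattacharya [2022] prove weak NP-hardness of payoff perturbation when the attacker has several resources. Our attacker has one. Han et al. [2026] redesign payoff matrices to install a prescribed pure equilibrium, with no mixed commitment to optimize.

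Our algorithms use the multiple-LP method of Conitzer and Sandholm [2006] and the sampling method of Lipton et al. [2003]. Barman [2015] and Cheng et al. [2015] obtain additive schemes from constant-size samples, under norm or stability assumptions. We need a multiplicative guarantee, and the cost may lie on a small unknown set of targets. We locate that set by a potential argument in the spirit of Frieze and Kannan [1999].

Our ETH reduction builds on birthday repetition [Aaronson et al., 2014], which Braverman et al. [2015] applied to equilibria. The oracle algorithm is the classical convex envelope relaxation; see Udell and Boyd [2016]. The matching lower bound hides good solutions from the oracle, in the tradition of Nemhauser and Wolsey [1978].

## 3 Payoff Design with a Budget in Weighted $L^1$-norm Form

We begin with a decomposition that holds for all $1\le p<\infty$. Scale the weights so that $B=1$, and let $1/\eta\ge2$ be an integer. A pair $(\epsilon_j,\delta_j)$ is *on the grid* if $\mu_j\epsilon_j$ and $\theta_j\delta_j$ are multiples of $\eta/(2n)$ in $[0,1]$.

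A *subproblem* fixes a target $t$ with $R_t^d\ge V$ and a grid pair $(\epsilon_t,\delta_t)$. Let $\underline c\in[0,1]$ be the least coverage for which $U_t^d\ge V$. We interpret nonnegative changes as
$$\bar R_t=R_t+\epsilon_t,\qquad \bar P_t=\min(0,P_t+\delta_t),$$
$$\bar R_j=\max(0,R_j-\epsilon_j),\qquad \bar P_j=P_j-\delta_j\qquad(j\ne t).$$
Put
$$u=(1-\underline c)\bar R_t+\underline c\bar P_t,\qquad \Delta_j(c_j)=(1-c_j)R_j+c_jP_j-u.$$
For $j\ne t$, the condition $U^a_j\le u$ is equivalent to the pair of constraints
$$(1-c_j)\epsilon_j+c_j\delta_j\ge\Delta_j(c_j),\tag{1}$$
$$c_j(\delta_j-P_j)\ge-u.\tag{2}$$
A point $(c,\epsilon,\delta)$ is *feasible* if $c\in\mathcal C$, $c_t\ge\underline c$, and (1) and (2) hold for all $j\ne t$.

**Lemma 1.** *Every feasible point yields a design of no greater cost that attains $V$. Conversely, suppose a design of cost at most 1 attains $V$. Then some subproblem has a feasible point $(c^*,\epsilon^*,\delta^*)$ of cost at most $1+\eta$, with all changes on the grid and $c^*\in\operatorname{conv}\mathcal S$.*

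*Proof.* For the first statement, lower $c_t$ to $\underline c$. Then $U^a_t=u$, so $t$ is a best response.

For the second, let $t$ be the attacked target. Direct all changes as above and round them up to the grid. This adds at most $\eta$ to the cost. It does not lower the payoffs of $t$ or raise those of any other target. Since $c_t\ge\underline c$, the value $u$ is at least the attacker's utility in the original design, so (1) and (2) hold. They still hold after $c$ is raised to a point of $\operatorname{conv}\mathcal S$. ∎

We call this point the *reference point*. There are polynomially many subproblems and our algorithms try them all, so we analyze only the one containing the reference point.

On $c_j,\delta_j\ge0$, constraint (2) is convex: it is vacuous if $u\ge0$, and otherwise it describes the region above a hyperbola. Let $Z_j$ be the convex hull of its solutions with $c_j\in[0,1]$ and $\delta_j$ on the grid. This is a polygon of polynomial size. It contains $(c_j^*,\delta_j^*)$, and all its points satisfy (2). Increasing $\delta_j$ preserves (2). The remaining difficulty is the bilinear constraint (1).

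### 3.1 An LP-based Solution with Factor $1+\kappa$

Constraint (1) becomes linear if the reward and the penalty are lowered by the same amount.

**Theorem 2.** *For $p=1$ there is a $(1+\kappa)(1+\eta)$-algorithm that runs in time $\operatorname{poly}(L,1/\eta)$ with a best-response oracle.*

*Proof.* Minimize $\sum_{j\ne t}(\mu_j+\theta_j)y_j$ subject to $c\in\mathcal C$, $c_t\ge\underline c$, and
$$(c_j,\delta_j)\in Z_j,\qquad y_j\ge\delta_j,\qquad y_j\ge\Delta_j(c_j)\qquad(j\ne t).$$
The changes $(y_j,y_j)$ satisfy (1) and (2). The reference point gives a solution with $y_j=\max(\epsilon_j^*,\delta_j^*)$, for which
$$(\mu_j+\theta_j)y_j\le(1+\kappa)(\mu_j\epsilon_j^*+\theta_j\delta_j^*).$$

The oracle optimizes any linear function over $\mathcal C$, after dropping the coordinates with negative coefficients. By the polynomial equivalence of optimization and separation [Grötschel et al., 1988], we can solve the program and decompose $c$ into schedules in polynomial time. ∎

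### 3.2 A Matching Lower Bound

This simple algorithm has the best possible factor. The same construction also handles $p<1$.

**Theorem 3.** *Assume ETH. Fix $\beta>0$, and fix either $p=1$ and $A<1+\kappa$, or $0\le p<1$ and any constant $A$. For listed schedules, no algorithm running in time $L^{O((\log L)^{1-\beta})}$ distinguishes the following cases:*

1. *Some design of cost at most $B$ gives the defender utility at least 1.*
2. *No design of cost at most $AB$ gives her positive utility.*

*This holds with all defender payoffs in $[-1,2]$.*

*Proof sketch.* Take $p=\kappa=1$ and a target that needs coverage $1/2$ to deter the attacker. If it is left uncovered, lowering its reward costs 1 per unit of missing coverage. If it falls only slightly short, either kind of change costs nearly 2 per unit. Concentrating a shortfall is therefore half as expensive as spreading it.

We build blocks of targets indexed by partial assignments to a formula, and force a fixed shortfall in every block. Given a satisfying assignment, a random linear hash puts the entire shortfall of each block on one target. If the formula is far from satisfiable, almost every block must spread its shortfall thinly. The full proof is in Appendix A.2. ∎

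### 3.3 A Quasi-polynomial Approximation Scheme

The running time bound in Theorem 3 is nearly tight for $p=1$.

**Theorem 4.** *For $p=1$ and listed schedules, there is a $(1+O(\kappa\eta))$-algorithm running in time $L^{O(\eta^{-2}\log(2n))}$.*

*Proof.* By Hoeffding's inequality, some average $s$ of $\lceil\eta^{-2}\ln(2n)\rceil$ schedules has $\|c^*-s\|_\infty\le\eta$. Enumerate all averages of this many schedules. For each, minimize the cost subject to $c\in\mathcal C$, $c_t\ge\underline c$, $\|c-s\|_\infty\le\eta$, and
$$\epsilon_j\ge0,\qquad(c_j,\delta_j)\in Z_j,\qquad(1-s_j+\eta)\epsilon_j+(s_j+\eta)\delta_j\ge\Delta_j(c_j)\qquad(j\ne t).$$
The reference point is feasible for the right $s$. Any solution violates (1) by at most $2\eta(\epsilon_j+\delta_j)$. Adding this amount to both changes restores (1), and multiplies the cost by at most $1+2\eta(1+\kappa)$. ∎

## 4 Payoff Design with Budgets in Other Forms

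### 4.1 PTAS for Listed Schedules and $1<p<\infty$

Theorem 4 uses logarithmically many samples because it estimates every coordinate of $c^*$. A constant number would suffice if we knew roughly where the budget is spent. We show that for $p>1$ this can be learned in a constant number of rounds.

To work with linear programs, we approximate the norm. For rational $g\in(0,1]$, choose an even, convex, rational piecewise linear function $\psi$ with $O(n/g)$ pieces such that
$$|x|^p\le\psi(x)\le|x|^p+g/(2n)\qquad(|x|\le1).$$
Let $\|\cdot\|_{(g)}$ be the norm with unit ball $\{y\in[-1,1]^n:\sum_j\psi(y_j)\le1\}$. Its epigraph has a linear description of polynomial size, and
$$\|y\|_p\le\|y\|_{(g)}\le(1+g)\|y\|_p.$$
The same construction applies in dimension $2n$.

The following theorem does not refer to games.

**Theorem 5.** *Fix a rational $1<p<\infty$, and let $0<\eta\le1/2$ be rational. The input consists of a list $\mathcal S\subseteq\{0,1\}^n$ and linear inequalities defining a polyhedron $K$. The variables of $K$ include $c\in\operatorname{conv}\mathcal S$ and $v,\pi\in\mathbb R^n$. Suppose $K$ contains a point with*
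$$\pi^*=c^*\circ v^*,\qquad\|v^*\|_p\le1.$$
*Then a point of $K$ with $\|\pi-c\circ v\|_p\le8\eta$ can be found in time $L^{(1/\eta)^{O_p(1)}}$.*

*Proof.* Let $\lambda$ be the largest power of $1/2$ with $\lambda^{p-1}\le\eta^p/2$. Set
$$g=\frac{\eta\lambda}{4p},\qquad H=\lceil g^{-p}\rceil,\qquad k=\lceil(3H/\eta)^{2p}\rceil.$$
We maintain a vector $w\ge0$ that is meant to dominate $|v^*|$. For $s\in[0,1]^n$, let $\mathrm{LP}(w,s)$ minimize $\|e\|_{(g)}$ over points of $K$ and vectors $e,\rho\ge0$ satisfying
$$|v|\le w+e,\qquad|c-s|\circ w\le\rho,\qquad|\pi-s\circ v|\le\rho+e,\qquad\|\rho\|_{(g)}\le2\eta.$$

> **Algorithm 1: Search$(w,i)$**, started with $w=0$ and $i=0$.
>
> For every average $s$ of $k$ schedules, with repetition allowed:
> 1. Solve $\mathrm{LP}(w,s)$. Skip this $s$ if the program is infeasible or its value exceeds 2.
> 2. If the value is at most $2\eta$, output the point and halt.
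> 3. If $i<H$, round $w+e$ up to multiples of $1/n$, obtaining $w'$, and call Search$(w',i+1)$.

At depth $i$ we have $\|w\|_p\le3i$. The algorithm solves at most $(H+1)|\mathcal S|^{k(H+1)}$ programs, which gives the stated running time.

*Any output is correct.* Since $|c-s|\le1$ entrywise,
$$|\pi-c\circ v|\le|\pi-s\circ v|+|c-s|\circ(w+e)\le2\rho+2e.$$
When the algorithm halts, the right side has $p$-norm at most $8\eta$.

*Every call has a good sample.* Average $k$ independent schedules drawn from a distribution with mean $c^*$. Then $\mathbb E|c_j^*-s_j|^p\le\mathbb E|c_j^*-s_j|\le k^{-1/2}$, and so
$$\mathbb E\|(c^*-s)\circ w\|_p^p\le(3H)^pk^{-1/2}\le\eta^p.$$
Fix an $s$ that meets this bound. The promised point is feasible for $\mathrm{LP}(w,s)$ with
$$\rho^*=|c^*-s|\circ w,\qquad e^*=(|v^*|-w)_+.$$
As $\|e^*\|_p\le1$, the value is at most $1+g\le2$, so this $s$ is not skipped. The least $p$-norm of a feasible excess vector is at most 1. Hence the computed $e$ satisfies
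$$\|e\|_p\le\|e'\|_p+g\quad\text{for every feasible }e'.\tag{3}$$

*A good sample halts or makes progress.* Suppose it does not halt. Then $x=\|e\|_p>\eta$. Let $f=\min(e,e^*)$ entrywise. By convexity, the vector
$$e'=(1-\lambda)e+\lambda e^*=f+(1-\lambda)(e-f)+\lambda(e^*-f)$$
is feasible. Its last two terms have disjoint supports. Using (3) and $\lambda^p\le\lambda x^p/2$, we obtain
$$\begin{aligned}
x-g&\le\|f\|_p+\big((1-\lambda)^px^p+\lambda^p\big)^{1/p}\\
&\le\|f\|_p+x(1-\lambda/2)^{1/p}\\
&\le\|f\|_p+x-\frac{x\lambda}{2p}\ \le\ \|f\|_p+x-2g.
\end{aligned}$$
Thus $\|f\|_p\ge g$.

Consider the potential $\Phi(w)=\|(|v^*|-w)_+\|_p^p$. Since $w'\ge w+e$,
$$\Phi(w')\le\|e^*-f\|_p^p\le\|e^*\|_p^p-\|f\|_p^p\le\Phi(w)-g^p.$$
Initially $\Phi\le1$. Follow good samples down the search tree. If the algorithm has not halted before this branch reaches depth $H$, then $\Phi=0$ there. The next good program has value 0, and the algorithm halts. ∎

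The choice of $\lambda$ is the step that needs $p>1$. It expresses the fact that averaging two solutions with disjoint excesses produces a smaller excess.

**Theorem 6.** *For fixed $1<p<\infty$ and listed schedules, there is a $(1+O(\kappa\eta))$-algorithm running in time $L^{(1/\eta)^{O_p(1)}}$.*

*Proof.* Let $\nu_j=\min(\mu_j,\theta_j)$. Define $K$ by the constraints
$$c\in\operatorname{conv}\mathcal S,\qquad c_t\ge\underline c,\qquad\epsilon,\delta\ge0,\qquad v=\tfrac12\,\nu\circ(\delta-\epsilon),$$
$$\|(\mu\circ\epsilon,\theta\circ\delta)\|_{(\eta)}\le(1+\eta)^2,$$
$$(c_j,\delta_j)\in Z_j,\qquad\epsilon_j+2\pi_j/\nu_j\ge\Delta_j(c_j)\qquad(j\ne t),$$
with $(\epsilon_t,\delta_t)$ fixed by the subproblem. When $\pi=c\circ v$, the last inequality is (1). The reference point therefore lies in $K$, and it has $\|v^*\|_p\le(1+\eta)/2\le1$.

Apply Theorem 5. For each $j\ne t$, add $2|\pi_j-c_jv_j|/\nu_j$ to both $\epsilon_j$ and $\delta_j$. This establishes (1) and preserves (2). The resulting cost is at most $(1+\eta)^2+16(1+\kappa)\eta$. ∎

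The scheme cannot be made exact or fully polynomial, as we prove in Appendix A.3.

**Proposition 1.** *Fix $1<p<\infty$. Unless P = NP, listed schedules admit no $(1+\eta)$-algorithm running in time $\operatorname{poly}(L,1/\eta)$, even for $\kappa=1$.*

### 4.2 Best-response Oracles and $1\le p<\infty$

A *type* is a rational tuple $(R,P,u,\mu,\theta)$ with $R\ge0\ge P$ and positive weights within a factor $\kappa$. For a given type, define
$$F(c)=\min\{(\mu\epsilon)^p+(\theta\delta)^p:\ \epsilon,\delta\ge0\text{ satisfy (1) and (2) at coverage }c\},$$
with $F(c)=\infty$ if there is no solution. Let $\alpha_{p,\kappa}$ be the least $\alpha\ge1$ such that
$$F(\mathbb EC)\le\alpha^p\,\mathbb EF(C)\tag{4}$$
for every type and every finitely supported random variable $C\in[0,1]$ with rational values and probabilities.

**Lemma 2.** *We have $1<\alpha_{p,\kappa}\le(1+\kappa^p)^{1/p}$ and $\alpha_{1,\kappa}=1+\kappa$.*

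*Proof.* Let $Y(c)$ be the least $y\ge0$ for which $\epsilon=\delta=y$ satisfies (1) and (2). The set of such pairs $(c,y)$ is convex, so $Y$ is convex. Every solution has $\max(\epsilon,\delta)\ge Y(c)$. Hence
$$\min(\mu,\theta)^pY^p\le F\le(\mu^p+\theta^p)Y^p,$$
and Jensen's inequality gives the upper bound.

For $p=1$, take $d=\kappa/(1+\kappa)$ and the type $(d,d-1,0,1,\kappa)$. Then $F(c)=(d-c)/(1-c)$ on $[0,d]$. If $C\in\{0,d\}$ has mean $c<d$, then $\mathbb EF(C)=d-c$. The ratio tends to $1+\kappa$ as $c\to d$.

For $p>1$, take the type $(1,0,0,1,1)$ and put $p'=p/(p-1)$. Hölder's inequality gives
$$F(c)=\frac{(1-c)^p}{\|(1-c,c)\|_{p'}^p}.\tag{5}$$
Thus $F(c)=1-o(c)$ as $c\to0$, while a Bernoulli variable of mean $c$ has $\mathbb EF(C)=1-c$. So $\alpha_{p,\kappa}>1$. ∎

For example, taking $C$ uniform on $\{0,2/3\}$ in (5) shows that $\sqrt{4/3}\le\alpha_{2,1}\le\sqrt2$.

**Theorem 7.** *Fix $1\le p<\infty$ and $\kappa$. With a best-response oracle, there is an $(\alpha_{p,\kappa}+O(\eta))$-algorithm running in time $\operatorname{poly}(L,1/\eta)$. For every fixed $A<\alpha_{p,\kappa}$, any $A$-algorithm needs $2^{\Omega(n)}$ queries on inputs of length $\operatorname{poly}(n)$, even if it is randomized with success probability $2/3$. Each schedule in its output counts as a query.*

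*Proof of the upper bound.* For each $j\ne t$ and each grid pair, compute the least coverage $c_j(\epsilon,\delta)\in[0,1]$ that satisfies (1) and (2). Discard pairs for which there is none.

Now choose a distribution over the remaining pairs for each $j\ne t$, subject to
$$c_j=\mathbb E\,c_j(\epsilon,\delta),\qquad c\in\mathcal C,\qquad c_t\ge\underline c.$$
Minimize the expected $p$th power of the total cost, rounding the objective coefficients up by at most $\eta/n$ to make them rational. This is a linear program, solvable as in Theorem 2. Since $\mathcal C$ is closed downward, the reference point shows that its value is at most $(1+\eta)^p+\eta$.

Keep the resulting $c$. By (4), the cheapest deterministic changes at this coverage cost at most $\alpha_{p,\kappa}(1+2\eta)$ in total. A two-dimensional grid search for each target finds feasible changes whose total cost is larger by $O(\eta)$. ∎

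The lower bound is proved in Appendix A.4.

With identical resources and no schedules, choosing one grid pair per target is a multiple-choice knapsack problem, and the usual dynamic program gives factor $1+O(\eta)$. The constant-factor barriers for $p\ge1$ are therefore caused by the schedules.

### 4.3 Weighted $L^\infty$-norm Form

The argument of Shi et al. applies unchanged. For each choice of $t$, make every change as large as the budget permits, in the directions of Section 3. Constraints (1) and (2) are then linear in $c$, so one linear program over $\mathcal C$ solves the subproblem exactly.

A list of schedules provides an oracle. Theorem 1 therefore follows from this observation, Theorems 2, 3, 6 and 7, and Lemma 2.

## Appendix A Full Proofs of the Lower Bounds

### A.1 Anchors and Demands

All three constructions use the following gadget. Fix a level $u$, a cost bound $B'$ and a tolerance $0<\xi<1$. A target is *heavy* if both its weights equal $W$, an integer of order $B'/\xi$ with $W\ge4B'/\xi$. In a design of cost at most $B'$, each heavy payoff changes by at most $\xi/4$. For $p=0$ it cannot change at all.

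The *anchor* is a heavy target 0 that belongs to every schedule, with
$$R_0=2\max(u,0)+\xi/4,\qquad P_0=2\min(u,0)-\xi/4.$$
The defender's payoffs are $(R^d_0,P^d_0)=(2,0)$ at the anchor and $(0,-1)$ elsewhere. We set $V=1$. A design attains $V$ exactly when the anchor is a best response and $c_0\ge1/2$. At $c_0=1/2$, the unchanged anchor gives the attacker $u$.

A target has *demand* $d_j$ if
$$R_j=u+Dd_j,\qquad P_j=u-D(1-d_j).$$
Its unchanged attacker utility is $u+D(d_j-c_j)$. We take $D=1$ when $u=0$. When $u\ne0$, we use only $0<d_j<1$ and take $D\ge1$ large enough that $R_j\ge0\ge P_j$.

Every design of cost at most $B'$ that attains $V$ has $U_0^a\le u+\xi/2$. It therefore satisfies
$$U_j^a\le u+\xi\ \text{ for all }j,\qquad c_j\ge d_j-\xi\ \text{ for all heavy targets with a demand}.\tag{6}$$
When $u=0$, this holds for every design with positive defender utility. Raising coverage preserves (6). When using (6), we may thus assume that $c$ is the mean of a distribution over schedules.

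### A.2 Proof of Theorem 3

We use the following consequence of the quasi-linear PCP theorem [Dinur, 2007] and the sparsification lemma [Impagliazzo et al., 2001]. Under ETH, there is a constant $\zeta>0$ such that, for every $\beta'>0$, time $2^{O(N^{1-\beta'})}$ does not suffice to distinguish satisfiable 3-CNF formulas with $N$ clauses from those in which every assignment violates at least $2\zeta N$ clauses. By repeating clauses and decreasing $\zeta$, we may assume $N=m^2$. We may also assume $\beta<1$.

Let $\gamma>0$ be a small constant. Put $d=\kappa/(1+\kappa)$, write $1-d=r/q$ with integers $0<r<q$, and let $I=\{0,\dots,r-1\}\subset\mathbb Z_q$.

**Blocks.** Split the clauses into $m$ groups of size $m$. Choose $m$ *blocks*, each a union of at most $\Lambda$ groups, so that any $\gamma^2m/2$ or more blocks together miss at most $\zeta N$ clauses.

A constant $\Lambda$ suffices. Indeed, let each block choose $\Lambda$ groups independently and uniformly. A fixed set of at least $\gamma^2m/2$ blocks misses a fixed set of at least $\zeta m$ groups with probability at most $(1-\zeta)^{\Lambda\gamma^2m/2}$. This is below $4^{-m}$ for large $\Lambda$, so a union bound applies. Exhaustive search finds suitable blocks in time $2^{O(m\log m)}$.

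Let $\Sigma_i$ be the set of assignments to the variables of block $i$ that satisfy its clauses. Encode them as distinct vectors in $\{0,1\}^b$, where $b=3\Lambda m$. We may assume that every $\Sigma_i$ is nonempty, since otherwise the formula is unsatisfiable. Put $M=2^b$ and $\ell=\lceil m/\zeta\rceil$.

**Schedules.** There is one schedule for each choice of:

- a *seed* $(Q,\tau)\in\Omega=[N]^\ell\times\mathbb Z_q$, where $Q$ is a sequence of clauses;
- an assignment $\sigma$ to the variables occurring in $Q$;
- vectors $a\in\mathbb Z_q^b$ and $f\in\mathbb Z_q^m$, and a shift $h\in\mathbb Z_M$.

**Targets.** Besides an anchor at level $u=0$, there are three kinds.

1. *Labels.* Each $(i,y)$ with $y\in\Sigma_i$ is a target with demand $d$ and weights $\mu=1$, $\theta=\kappa$. If $\sigma$ and $y$ agree on their common variables, the label is uncovered exactly when $a\cdot y-f_i\in I$. Otherwise it is uncovered exactly when $\tau\in I$.
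2. *Counters.* Block $i$ has $M$ heavy targets indexed by $\mathbb Z_M$, each with demand $(|\Sigma_i|(1-d)+d)/M$. If a schedule leaves $X_i$ labels of block $i$ uncovered, it covers exactly the $X_i$ counters $h,\dots,h+X_i-1$ of that block.
3. *Seeds.* Each $\omega\in\Omega$ is a heavy target with demand $1/|\Omega|$. It is covered exactly by the schedules with seed $\omega$.

Set $B=dm^{1/p}$, or $B=m$ if $p=0$. Use the gadget with $B'=AB$ and $\xi=\gamma^2/(4n)$, where $n$ is the number of targets. The game can be constructed in time $2^{O(m\log m)}$.

**Completeness.** Suppose the formula has a satisfying assignment, with restriction $y_i^*$ to block $i$. Choose $Q,\tau,a,h$ independently and uniformly. Let $\sigma$ be the restriction of the satisfying assignment, and set $f_i=a\cdot y_i^*$.

The label $(i,y_i^*)$ is never covered. For $y\ne y_i^*$, the vector $y-y_i^*$ has an entry $\pm1$, so $a\cdot y-f_i$ is uniform in $\mathbb Z_q$. Conditional on any $Q$, the label $(i,y)$ is thus uncovered with probability $1-d$, whichever rule applies. Its coverage is exactly $d$.

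It follows that $\mathbb EX_i=|\Sigma_i|(1-d)+d$. Since $h$ is uniform and independent of $X_i$, every counter meets its demand. So does every seed. Lower the rewards of the $m$ labels $(i,y_i^*)$ to zero, and set $c_0=1/2$. This design costs $B$ and attains 1.

**Soundness.** Suppose every assignment violates at least $2\zeta N$ clauses, and a design of cost at most $AB$ has positive utility. Probabilities below refer to its distribution over schedules. By (6), the distribution of the seed is within total variation distance $n\xi=\gamma^2/4$ of uniform.

For a label $j$, let $z_j=d-c_j$ be its shortfall. The counters of block $i$ have total coverage
$$\mathbb EX_i=|\Sigma_i|(1-d)+\sum_y z_{(i,y)}.$$
Therefore (6) gives
$$\sum_yz_{(i,y)}\ge d-M\xi.\tag{7}$$

Call a block *concentrated* if one of its labels has shortfall greater than $2\gamma$. We claim that, for large $m$, fewer than $\gamma m$ blocks are concentrated.

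Suppose otherwise, and fix such a label $y_i$ in every concentrated block. If this label is uncovered, then $\tau\in I$ or $\sigma$ agrees with $y_i$. Hence
$$\Pr[\sigma\text{ agrees with }y_i]\ge(1-d+2\gamma)-(1-d+\gamma^2/4)\ge\gamma.$$
Let $J$ be the random set of concentrated blocks for which agreement occurs. Then $\mathbb E|J|\ge\gamma^2m$, and so
$$\Pr\big[|J|\ge\gamma^2m/2\big]\ge\gamma^2/2.\tag{8}$$

Fix any set $J'$ of at least $\gamma^2m/2$ concentrated blocks. Call a variable *disputed* if two labels $y_i$ with $i\in J'$ give it different values. Give each undisputed variable of these blocks its common value, and extend arbitrarily. This assignment satisfies every clause of these blocks that has no disputed variable. The blocks miss at most $\zeta N$ clauses, so at least $\zeta N$ clauses contain a disputed variable.

If $J=J'$, then $Q$ avoids all those clauses. For uniform $Q$, the probability that such avoidance occurs for some $J'$ is at most $2^m(1-\zeta)^\ell\le(2/e)^m$. This event depends only on $Q$. Its actual probability is therefore at most $(2/e)^m+\gamma^2/4$, which contradicts (8) for large $m$. The claim follows.

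Now consider a block that is not concentrated. For its labels, put $z'_j=(z_j-\xi)_+$. By (6) and (7),
$$z_j'\le2\gamma,\qquad\sum_jz_j'\ge d-n\xi\ge d-\gamma,\qquad(1-c_j)\epsilon_j+c_j\delta_j\ge z'_j.$$

*Case $p=1$.* If $z_j'>0$, then $1-c_j\le1-d+2\gamma$ and $c_j\le d=\kappa(1-d)$. Thus $z_j'\le(1-d+2\gamma)(\epsilon_j+\kappa\delta_j)$. Summing over the blocks that are not concentrated gives
$$\frac{\text{cost}}B\ge\frac{(1-\gamma)(d-\gamma)}{d(1-d+2\gamma)}.$$
As $\gamma\to0$, this tends to $1/(1-d)=1+\kappa>A$.

*Case $0\le p<1$.* We have $\max(\epsilon_j,\delta_j)\ge z'_j$, and both weights are at least 1. The $p$th power of the cost, or the cost itself when $p=0$, is therefore at least
$$(2\gamma)^{p-1}(1-\gamma)(d-\gamma)m.$$
The corresponding quantity for $B$ is $d^pm$, so the ratio tends to infinity as $\gamma\to0$.

In both cases, a small enough constant $\gamma$ gives a contradiction.

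Finally, an algorithm as in the theorem would distinguish the two kinds of formulas in time $2^{O((m\log m)^{2-\beta})}=2^{O(N^{1-\beta/3})}$, contrary to ETH. ∎

### A.3 Proof of Proposition 1

We reduce from the NP-complete problem Exact Cover by 3-Sets. Let there be $N$ elements and $m$ triples. Assume that $N$ is a large multiple of 3 and that every element lies in a triple.

Use an anchor at level 0. Each element is a heavy target with demand $1/N$. Each triple is a target with demand 1 and unit weights. A schedule consists of the anchor, one triple, and one element of that triple.

The $p$th power of the cost at a triple is the function $F$ in (5). Put $G=1-F$ and $\phi(c)=G(c)/c$, with $\phi(0)=0$. We have
$$G(c)=1-\big(1+(c/(1-c))^{p'}\big)^{-(p-1)}.$$
As $c\to0$, this gives $G(c)\sim(p-1)c^{p'}$ and $G'(c)\sim pc^{p'-1}$. Hence $\phi'(c)\sim c^{p'-2}$, and $\phi$ is increasing near 0.

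First suppose that the attacker's level is exactly 0 and every element has coverage exactly $1/N$. The coverages $c_S$ of the triples sum to 1, and each is at most $3/N$. The least $p$th power of the cost is
$$m-\sum_Sc_S\phi(c_S).$$
An exact cover achieves $m-\phi(3/N)$.

A triple with $c_S>5/(2N)$ receives more than half the probability of each of its elements. Such triples are therefore disjoint. If there is no exact cover, they carry total probability at most $1-3/N$. The $p$th power of the cost then exceeds $m-\phi(3/N)$ by at least
$$\frac3N\Big(\phi\big(\tfrac3N\big)-\phi\big(\tfrac5{2N}\big)\Big)=\Omega(N^{-p'}).$$

In general, use the gadget with $B'=2m$. By (6), the distribution is within total variation distance $N\xi$ of one that covers every element with probability $1/N$. At level $\xi$, the cost function of a triple is $(1-c-\xi)_+^p/\|(1-c,c)\|_{p'}^p$, which is Lipschitz in $(c,\xi)$. The lower bound thus changes by $O(mN\xi)$, and an inverse polynomial $\xi$ preserves half the gap.

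The optimal costs in the two cases differ by a factor $1+1/\operatorname{poly}(m,N)$. Take $B$ to be a sufficiently close rational upper bound on $(m-\phi(3/N))^{1/p}$. A fully polynomial scheme would then decide Exact Cover. ∎

### A.4 Proof of the Lower Bound in Theorem 7

We may assume $1\le A<\alpha_{p,\kappa}$. Choose a type and a random variable $C$ with mean $\bar c$ such that
$$F(\bar c)>A^p\,\mathbb EF(C).\tag{9}$$
Then $C$ is not constant, so $0<\bar c<1$. By (9) and Lemma 2, both sides of (9) are finite and positive.

Let $\gamma>0$ be a small rational constant, and let $m$ be large with $\gamma m$ an integer. The game has an anchor at the level $u$ of the type, and $m$ pairs of targets. Each pair consists of a *light* target of the chosen type and a heavy *twin* with demand $1-\bar c$. Choose a rational $B$ with
$$(1+\gamma)m\,\mathbb EF(C)\le B^p\le(1+2\gamma)m\,\mathbb EF(C).$$
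Use the gadget with $B'=AB$ and $\xi=\gamma$.

**An expensive family.** Let $\mathcal S_0$ consist of all sets that contain the anchor and contain both members of at most $\gamma m$ pairs. Suppose a design over $\mathcal S_0$ attains 1 at cost at most $AB$.

All but $\sqrt\gamma\,m$ pairs are fully covered with probability at most $\sqrt\gamma$. By (6), the light target of each such pair has coverage at most $\bar c+\sqrt\gamma+\gamma$ and attacker utility at most $u+\gamma$.

Constraints (1) and (2) are closed, and changes of bounded cost form a compact set. Each such target therefore contributes at least $F(\bar c)-o(1)$ to the $p$th power of the cost, where $o(1)$ tends to zero with $\gamma$. For small $\gamma$, this contradicts (9) and the choice of $B$. So no such design exists.

**A cheap family.** Let $H$ be a common denominator of $\bar c$ and the values of $C$. Form $\mathcal S_1$ by adding $H$ random *hidden* schedules to $\mathcal S_0$, each containing the anchor.

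Independently for each pair $j$, draw a copy $C_j$ of $C$. Put the light target in a uniformly random set of $HC_j$ hidden schedules. Independently, put the twin in a uniformly random set of $H(1-\bar c)$ of them.

The uniform mixture of the hidden schedules meets every twin's demand and gives light target $j$ coverage $C_j$. By the law of large numbers, $\sum_jF(C_j)\le B^p$ with probability $1-o(1)$ as $m\to\infty$. In that event, budget $B$ suffices to attain 1.

**A fixed query rarely reveals a hidden schedule.** Fix nonnegative query weights. Let $w_j^+\ge w_j^-$ be the weights in pair $j$, and order the pairs by decreasing $w_j^-$. Apart from the anchor, the maximum weight in $\mathcal S_0$ is
$$\sum_jw_j^++\sum_{j\le\gamma m}w_j^-.$$
Suppose a given hidden schedule contains $1+X_j$ members of pair $j$. Apart from the anchor, its weight is at most $\sum_jw_j^++\sum_jX_jw_j^-$.

The variables $X_j\in\{-1,0,1\}$ are independent and have mean zero. By Hoeffding's inequality, except with probability $me^{-\gamma^2m/2}$,
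$$\sum_{j\le i}X_j\le\min(i,\gamma m)\qquad\text{for all }i.$$
Summation by parts then gives $\sum_jX_jw_j^-\le\sum_{j\le\gamma m}w_j^-$. Thus some hidden schedule strictly beats $\mathcal S_0$ with probability at most $Hme^{-\gamma^2m/2}$.

**Conclusion.** Let the oracle for $\mathcal S_1$ answer as a fixed oracle for $\mathcal S_0$ does, unless a hidden schedule is strictly better. Treat each output schedule as a query with its indicator vector as weights. If an output schedule is hidden and lies outside $\mathcal S_0$, it is strictly better on its own query.

Fix the algorithm's coins and consider its first $e^{\gamma^2m/4}$ queries on $\mathcal S_0$. With probability $1-o(1)$, no hidden schedule is strictly better on any of them. In that event, a run on $\mathcal S_1$ that stays within this number of queries is identical to the run on $\mathcal S_0$, and any valid output uses only schedules of $\mathcal S_0$. Such an output cannot attain 1 at cost at most $AB$.

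Averaging over the coins and the hidden schedules gives an instance where budget $B$ suffices but the algorithm succeeds with probability $o(1)$. Since $n=2m+1$, the theorem follows. ∎
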